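\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{The Gap Between Algebraic and Exponential Stability\\ and the Validity of Lyapunov-Type Criteria for Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Tie, and Quan determined the bounds on a Lyapunov function under which its exponential decay forces exponential decay of the state along arbitrary curves. For smooth autonomous systems, the local version of their question asks how fast an equilibrium can attract without being exponentially stable. Let $p_n$ be the infimum of the $p$ for which such an equilibrium in $\R^n$ can satisfy $|x(t)|\le\min\{M|x(0)|,Ct^{-1/p}\}$ locally. We prove that $p_n=2$ for $n\le3$ and that $1+\frac1{2n}\le p_n\le1+\frac3{2n-3}$ for $n\ge4$. For these estimates, the rate $t^{-1/2}$ of cubic damping is therefore optimal exactly up to dimension three, and the optimal decay exponent is $1-\Theta(1/n)$. The upper bound comes from explicit cubic vector fields with zero linear part; in dimension four all solutions are $O(t^{-5/8})$. We deduce a necessary and sufficient criterion. A nondecreasing comparison pair that satisfies the joint lower bound, with the bounds read up to a dilation, certifies local exponential stability for smooth systems of every dimension if and only if its flatness index is at most one. For the bounds $\exp(-r^{-p})$, this means $p\le1$.
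\end{abstract}

\noindent\textbf{Key words.} comparison functions, exponential stability, rational stability, critical equilibria, necessary and sufficient conditions

\smallskip
\noindent\textbf{MSC codes.} 93D23, 93D30, 34D20, 34D05, 37C75

\section{Introduction}

A Lyapunov function turns a scalar inequality into a statement about the state. When
\[
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad V(x(t))\le e^{-\beta t}V(x_0),
\]
the desired statement is exponential stability. Guo, Tie, and Quan \cite{GTQ} call this step \emph{migration}, and they found exactly which pairs $(\alpha_1,\alpha_2)$ permit it. Their necessity proof tests a pair against arbitrary curves, which may jump, and they note that it does not carry over to a specific system. We ask which pairs permit migration near the origin when the curves solve
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad f(0)=0,\qquad x\in\R^n,
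\end{equation}
and nothing is known about $f$ except that it is smooth.

This is a question about rates. Exponential decay of the flat function $V=\exp(-|x|^{-p})$ gives $|x(t)|=O(t^{-1/p})$. For $p=2$ migration fails, as $\dot x=-x^3$ shows. Whether it can fail for smaller $p$ depends on whether a smooth system can converge faster than $t^{-1/2}$ without converging exponentially. We must therefore locate the gap between algebraic and exponential stability.

The classical source of algebraic rates is homogeneous approximation. An asymptotically stable leading term of degree $k>1$ yields the rate $t^{-1/(k-1)}$, and $k$ has to be odd \cite{Hahn}, so this route gives $t^{-1/2}$ at best. Narter and Incer \cite{NI} grade equilibria by the least admissible $p$. They observe that smooth scalar equations with a nonzero Taylor series have even degree, and their example of degree $3/2$ is not smooth. Ghisi, Gobbino, and Haraux \cite{GGH} prove an alternative between slow and exponential decay for equations with a self-adjoint linear part. Kaplan and Yorke \cite{KY} showed that every homogeneous quadratic field has an invariant line, which is why a quadratic term cannot stabilize by itself.

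Converse theorems address a different issue. They characterize a given algebraic rate by the existence of a Lyapunov function \cite{BR,JP,NI}, but do not say which rates occur. We have not found in the literature a smooth equilibrium that attracts a neighborhood faster than $t^{-1/2}$ without being exponentially stable, or a bound on the rate in terms of the dimension.

Our starting observation is that a quadratic term can amplify a cubic one. We use the quadratic term to steer solutions toward a line of its equilibria. Along this line, a cubic input passes through a chain of $m$ weakly damped integrators, and the response, relative to $|x|$, has size $|x|^{1/(2m+1)}$. Feeding the response back produces a damping of fractional order. A longer chain gives a faster rate, and the dimension limits the length of the chain.

We obtain three results. (i) For each $n\ge4$ we give a cubic vector field on $\R^n$, with zero linear part, whose solutions are all $O(t^{-1+3/(2n)})$ (Theorem~\ref{thm:cubic}). (ii) Among smooth equilibria that are not exponentially stable and that satisfy $|x(t)|\le M|x_0|$, the optimal uniform decay exponent is $1/2$ for $n\le3$ and $1-\Theta(1/n)$ in general (Theorem~\ref{thm:gap}). Without the bound $|x(t)|\le M|x_0|$, uniform decay of order $o(1/t)$ is still impossible (Proposition~\ref{prop:volume}). (iii) For nondecreasing pairs that satisfy the joint lower bound of \cite{GTQ}, read up to a dilation, we find the necessary and sufficient condition for local migration over smooth systems of all dimensions (Theorem~\ref{thm:criterion}).

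Section~\ref{sec:form} fixes the definitions. Section~\ref{sec:cubic} constructs the cubic systems, and Section~\ref{sec:gap} proves the limits on the rate. Section~\ref{sec:crit} derives the criterion, compares it with that of \cite{GTQ}, and treats an example. Section~\ref{sec:conc} records what remains open.

\paragraph{Notation} The Euclidean norm is $|\cdot|$, and $x(t)$ is the solution with $x(0)=x_0$. Smooth means $C^\infty$. We write $a^{\pm}=\max\{\pm a,0\}$. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. As in \cite{GTQ}, $\chi_i(s)=\ln\alpha_i(e^s)$, and $g(d,s)=\chi_1(s+d)-\chi_2(s)$ is the displacement function.

\section{Criteria for smooth systems: formulation and preliminaries}\label{sec:form}

Stability is local unless stated otherwise. The origin of \eqref{eq:sys} is exponentially stable if and only if $Df(0)$ is Hurwitz. If $Df(0)$ is not Hurwitz, we call the system \emph{critical}.

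\subsection{Certificates and validity}

A \emph{comparison pair} consists of nondecreasing functions $0\le\alpha_1\le\alpha_2$ on $[0,\infty)$ that are positive on $(0,\infty)$ and tend to $0$ at $0$.

\begin{definition}[Certificate and validity]\label{def:cert}
Given a comparison pair, a function $V$ on a neighborhood of the origin is a \emph{certificate} for \eqref{eq:sys} if there are $\beta>0$ and $\Delta\ge1$ such that
\[
\alpha_1(|x|/\Delta)\le V(x)\le\alpha_2(\Delta|x|),\qquad V(x(t))\le e^{-\beta t}V(x_0),
\]
the latter for as long as the solution stays in the neighborhood. The pair is \emph{valid} for a class of systems if every member of the class that has a certificate is exponentially stable.
\end{definition}

A certificate implies asymptotic stability and, for small $|x_0|$,
\begin{equation}\label{eq:KL}
\alpha_1(|x(t)|/\Delta)\le e^{-\beta t}\alpha_2(\Delta|x_0|),\qquad t\ge0.
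\end{equation}

\begin{remark}[Role of the dilation]
The constant $\Delta$ makes the definition independent of the norm and of the choice of smooth coordinates. The counterexamples in Corollary~\ref{cor:flat} need only a dilation arbitrarily close to $1$.
\end{remark}

\subsection{Degrees of decay}

\begin{definition}[Degree-$p$ estimate]\label{def:degree}
System \eqref{eq:sys} has \emph{finite gain} if, for some $M$, we have $|x(t)|\le M|x_0|$ for all $t\ge0$ and all small $|x_0|$. It has a \emph{degree-$p$ estimate}, where $p>0$, if there are $M,C$ such that, for all small $|x_0|$,
\begin{equation}\label{eq:degree}
|x(t)|\le\min\{M|x_0|,\ Ct^{-1/p}\},\qquad t>0.
\end{equation}
Let $p_n$ be the infimum of the $p$ for which some smooth critical system on $\R^n$ has such an estimate.
\end{definition}

Up to constants, \eqref{eq:degree} is the bound $|x(t)|^p\le M|x_0|^p/(1+ct|x_0|^p)$. This is rational stability with power $p$ in \cite{JP} and the degree-$p$ estimate of \cite{NI}. We bound $p_n$ from below by finding solutions that stay at one scale for a long time.

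\begin{definition}[Lingering]
System \eqref{eq:sys} \emph{lingers with exponent $\gamma$} if there is $c\in(0,1)$ such that, for every small $r>0$, some solution satisfies $cr\le|x(t)|\le r/c$ for $0\le t\le cr^{-\gamma}$.
\end{definition}

\paragraph{Center reduction} We use the center manifold theorem in the following form \cite{Van}. If $f$ is $C^k$ with $2\le k<\infty$, there is a locally invariant $C^k$ graph over the center subspace $E^c$ of $Df(0)$. It is tangent to $E^c$ and contains all nearby equilibria. The motion on it is described by a $C^k$ \emph{reduced system} on $E^c$ with linear part $Df(0)|_{E^c}$. If the origin is stable and critical, then $E^c\ne\{0\}$, and small solutions on the graph stay on it for all $t\ge0$. Finite gain passes to the reduced system, and lingering passes back from it.

\section{The cubic construction}\label{sec:cubic}

\subsection{The system}

Let $n=m+2$ with $m\ge2$, and write $x=(u,y,z)\in\R\times\R\times\R^m$. With the abbreviation $z_{m+1}=u^2$ and a parameter $\delta\in(0,1]$, consider
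\begin{equation}\label{eq:cubic}
\begin{aligned}
\dot u&=y^2-\ell u,\\
\dot y&=|z|^2-uy-\ell y,\\
\dot z_j&=-yz_j+\delta uz_{j+1}-\ell z_j,\qquad 1\le j\le m,
\end{aligned}
\end{equation}
where $|z|^2=z_1^2+\dots+z_m^2$ and
\[
\ell=\delta(z_2+\dots+z_{m+1})+|x|^2.
\]
The right-hand side is a cubic polynomial with zero linear part, so the system is critical.

\begin{theorem}[Decay faster than cubic damping]\label{thm:cubic}
Let $n\ge4$, $p=1+\frac3{2n-3}$, and $M>1$. For every sufficiently small $\delta>0$ there is $C$ such that the solutions of \eqref{eq:cubic} satisfy \eqref{eq:degree} for all $x_0\in\R^n$.
\end{theorem}

The field $Q_0(x)=(y^2,\ |z|^2-uy,\ -yz)$ is orthogonal to $x$ and moves energy from $z$ to $y$ to $u$. Couplings of this kind are familiar from dyadic fluid models; they are the ``pump gates'' of \cite{Tao}. By orthogonality,
\begin{equation}\label{eq:radial}
\frac{d}{dt}|x|\le C_0\delta\,(|x|^2+|x|^3)-|x|^3,
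\end{equation}
where $C_0$ depends only on $m$. We assume $4C_0\delta\le1$. Then $\frac d{dt}|x|^{-2}\ge1$ wherever $|x|\ge1$. Hence the unit ball is forward invariant and
\begin{equation}\label{eq:entry}
|x(t)|\le\max\{1,t^{-1/2}\}.
\end{equation}

For $0<\varepsilon\le\frac12$ define the cones
\[
\mathcal C_\pm=\{x:\ \pm u>0,\ |y|\le\varepsilon|u|,\ |z|\le\varepsilon|u|\}.
\]

\begin{lemma}[Three phases]\label{lem:phases}
For each $\varepsilon$ there are $S,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $0<|x_0|\le1$, there are times $0\le t_1\le t_2\le\infty$ such that
\[
x(t)\in\mathcal C_-\ \text{ on }[0,t_1),\qquad \int_{t_1}^{t_2}|x|\,dt\le S,\qquad x(t)\in\mathcal C_+\ \text{ on }[t_2,\infty).
\]
\end{lemma}

\begin{proof}
Put $\theta=x/|x|$ and $ds=|x|\,dt$. The term $-\ell x$ does not move $\theta$, so $d\theta/ds=Q_0(\theta)+O(\delta)$. Along the flow of $Q_0$ on the unit sphere, the first coordinate $\theta_u$ is nondecreasing. It is constant only at the poles $\theta_u=\pm1$, because $y\equiv0$ forces $z=0$. By LaSalle's principle, $\theta_u\to1$ on every orbit except the pole $\theta_u=-1$.

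Choose $0<b<b'<b''<1$ with $\{\pm\theta_u\ge b\}\subset\mathcal C_\pm$. By Dini's theorem there is $S$ such that the time-$S$ map of $Q_0$ sends $\{\theta_u\ge-b\}$ into $\{\theta_u\ge b''\}$. By Gronwall's inequality, for small $\delta$ the perturbation changes $\theta$ by less than $\min\{b'-b,b''-b'\}$ over any $s$-interval of length $S$.

Let $t_1$ be the first time at which $\theta_u\ge-b$, and let $t_2$ be the time at which $s$ has increased by a further $S$. A time that is never reached is set to $\infty$. If $t_2<\infty$, then $\theta_u(t_2)\ge b'$. On each subsequent $s$-interval of length $S$, the coordinate $\theta_u$ stays at least $b$ and ends at least $b'$.
\end{proof}

\subsection{Estimates in the cones}

Consider an arc $x(t)$, $t'\le t\le t''$, contained in one of the cones. Set
\[
\eta=y/u,\qquad \zeta=z/|u|,\qquad \zeta_{m+1}=|u|,\qquad \lambda=\eta+\eta^2,\qquad d\tau=u\,dt.
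\]
Choose the origin of $\tau$ so that it ranges over $[0,T]$. In $\mathcal C_-$ it runs opposite to $t$. With primes on functions denoting $d/d\tau$, the equations are the same in both cones:
\begin{equation}\label{eq:chart}
\eta'=|\zeta|^2-\eta-\eta^3,\qquad \zeta_j'=\delta\zeta_{j+1}-\lambda\zeta_j,\quad 1\le j\le m.
\end{equation}
Here $\zeta\in\R^m$ and $|\eta|,|\zeta|\le\varepsilon$. The next two lemmas concern
\[
I=\int_0^T|\zeta|^3\,d\tau.
\]

\begin{lemma}[Dissipation]\label{lem:diss}
For every $\mu>0$ there is $\varepsilon$, independent of $\delta$, such that every such arc satisfies
\[
\ln\frac{|x(t'')|}{|x(t')|}\le\mu-\frac I8.
\]
\end{lemma}

\begin{proof}
Integrals are over $[0,T]$, and $C$ depends only on $m$. Let $\sigma=\operatorname{sgn}u$ and $\Sigma=\zeta_1+\dots+\zeta_m$. By \eqref{eq:chart}, $\delta(\zeta_2+\dots+\zeta_{m+1})=\Sigma'+\lambda\Sigma$. The equation for $u$ therefore reads
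\[
\sigma(\ln|u|)'=\sigma\eta^2-\Sigma'-\lambda\Sigma-|x|^2/|u|.
\]
For either sign $\sigma$, the left side integrates to $\ln|u(t'')|-\ln|u(t')|$. Since $|\Sigma|\le m\varepsilon$ and $0\le\ln(|x|/|u|)\le\varepsilon^2$,
\begin{equation}\label{eq:balance}
\ln\frac{|x(t'')|}{|x(t')|}\le C\varepsilon+\int\bigl(\eta^2-\lambda\Sigma-|u|\bigr).
\end{equation}

\emph{Bounds on $\eta$.} From \eqref{eq:chart} we get $(\eta^-)'\le-\eta^-$ almost everywhere and $(\eta^2)'\le|\zeta|^4-\eta^2$. As $\lambda\ge\eta$, it follows that
\begin{equation}\label{eq:eta}
\int\lambda^-\le\int\eta^-\le\varepsilon,\qquad \int\eta^2\le\varepsilon^2+\varepsilon I.
\end{equation}

\emph{The main term.} Since $|\zeta'|\le2|\zeta|+|u|$, we have almost everywhere
\[
|\zeta|^3=(\eta|\zeta|)'+(\eta+\eta^3)|\zeta|-\eta|\zeta|'\le(\eta|\zeta|)'+4|\eta||\zeta|+\varepsilon|u|.
\]
Integrating, and using $|\eta|\le\lambda^++\eta^-$ and \eqref{eq:eta}, we obtain
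\begin{equation}\label{eq:main}
\int\lambda^+|\zeta|\ge\frac I4-2\varepsilon^2-\varepsilon\int|u|.
\end{equation}

\emph{Negative components.} Put $w_j=4^{j-1}$ and
\[
H=\max_{1\le j\le m}(\zeta_j^-)^{1/w_j},\qquad \varepsilon_1=\varepsilon^{1/w_m}.
\]
Then $H\le\varepsilon_1$, and $H$ is continuous and locally Lipschitz where it is positive. Suppose $H>0$ and the index $j$ attains the maximum. Then $\zeta_{j+1}^-\le(\zeta_j^-)^4$; for $j=m$ this holds because $\zeta_{m+1}=|u|>0$. Hence $(\zeta_j^-)'\le(|\zeta|^3-\lambda)\zeta_j^-$, and almost everywhere on $\{H>0\}$,
\[
H'\le\bigl(|\zeta|^3+\lambda^--\lambda^+/w_m\bigr)H.
\]
Each component of $\{H>0\}$ begins at $\tau=0$ or at a zero of $H$. Integrating over the components and summing gives
\begin{equation}\label{eq:neg}
\int\lambda^+H\le w_m\varepsilon_1(1+I+\varepsilon).
\end{equation}

Finally, $\zeta_j^-\le H$ implies $\Sigma\ge|\zeta|-2mH$, so
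\[
-\lambda\Sigma\le-\lambda^+|\zeta|+2m\lambda^+H+m\varepsilon\lambda^-.
\]
By \eqref{eq:eta}--\eqref{eq:neg}, the right side of \eqref{eq:balance} is at most $C\varepsilon_1(1+I)-I/4-(1-\varepsilon)\int|u|$. Choose $\varepsilon$ so that $C\varepsilon_1\le\min\{\mu,1/8\}$.
\end{proof}

\begin{lemma}[Excitation]\label{lem:exc}
Let $p=1+\frac3{2m+1}$. There is $c_0=c_0(m,\delta)>0$ such that, if $0<r\le1$ and $|u|\ge r$ on the arc, then
\[
I\ge c_0\bigl(r^p(t''-t')-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $L=r^{-2/(2m+1)}\ge1$. We claim that $\int|\zeta|^2\ge c$ on every $\tau$-interval of length $L$ in $[0,T]$. Translate the interval to $[0,L]$. We may assume $\int_0^L|\zeta|^2\le1$.

Since $|\eta|'\le|\zeta|^2-|\eta|$, we have $\int_0^L|\eta|\le\frac32$. Thus $\Lambda(\tau)=\int_0^\tau\lambda$ satisfies $|\Lambda|\le3$. By \eqref{eq:chart}, $(e^\Lambda\zeta_j)'=\delta e^\Lambda\zeta_{j+1}$, so $v=e^\Lambda\zeta_1$ obeys
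\[
v^{(m)}=\delta^me^\Lambda|u|\ge\delta^me^{-3}r.
\]
Fix a smooth $\phi\ge0$ with compact support in $(0,1)$ and integral one. Integration by parts and the Cauchy--Schwarz inequality give
\[
\delta^me^{-3}rL\le\int_0^Lv^{(m)}(\tau)\phi(\tau/L)\,d\tau\le L^{-m+1/2}\|\phi^{(m)}\|_{L^2}\|v\|_{L^2(0,L)}.
\]
Because $rL^{m+1/2}=1$, the claim follows.

By H\"older's inequality, each such interval contributes at least $c_0L^{-1/2}$ to $I$. Hence $I\ge c_0(T/L-1)L^{-1/2}\ge c_0(TL^{-3/2}-1)$. It remains to use $T\ge r(t''-t')$ and $rL^{-3/2}=r^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Note that $2m+1=2n-3$. Put $\mu=\frac13\ln M$. Take $\varepsilon$ from Lemma~\ref{lem:diss}, then $S$ and $\delta_0$ from Lemma~\ref{lem:phases}, and let $\delta\le\delta_0$ satisfy $2C_0\delta S\le\mu$.

In the unit ball, $\ln|x|$ increases by at most $\mu$ in each of the three phases. For the middle phase this follows from \eqref{eq:radial}, and for the others from Lemma~\ref{lem:diss}. Outside the unit ball $|x|$ decreases. Therefore $|x(t)|\le M|x_0|$ for every solution.

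Now let $|x_0|\le R\le1$, and suppose that $|x(t)|>R/2$. By the gain bound, $|x|\ge R/(2M)$ throughout $[0,t]$. With $r=R/(4M)$, it follows that $|u|\ge r$ in the cones, and that the middle phase occupies at most $S/r$ of $[0,t]$. Lemmas~\ref{lem:diss} and~\ref{lem:exc} give
\[
-\ln2\le\ln\frac{|x(t)|}{|x_0|}\le3\mu+\frac{c_0}4-\frac{c_0}8\,r^p\Bigl(t-\frac Sr\Bigr).
\]
As $p>1$, this forces $t\le CR^{-p}$. Summing these times over $R=1,\frac12,\frac14,\dots$ and using \eqref{eq:entry} yields $|x(t)|\le Ct^{-1/p}$ for $t\ge1$. For $t\le1$ the bound follows from \eqref{eq:entry}, since $p<2$.
\end{proof}

\begin{remark}[Origin of the exponent]
If $u$ is frozen and small, \eqref{eq:chart} has a steady state with $\lambda\approx\zeta_1^2$ and $\lambda^m\zeta_1=\delta^m|u|$. There $\zeta_1\asymp|u|^{1/(2m+1)}$ and $\delta\zeta_2\approx\zeta_1^3$. The damping coefficient is then $\ell\approx\delta z_2\asymp|u|^p$, which is positive for both signs of $u$.
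\end{remark}

\section{The gap theorem}\label{sec:gap}

\begin{theorem}[Gap between algebraic and exponential stability]\label{thm:gap}
Every smooth critical system on $\R^n$ with finite gain lingers with exponent $1+\frac1{2n}$. If $n\le3$, or if $Df(0)$ is invertible, it lingers with exponent $2$. Consequently,
\[
p_1=p_2=p_3=2,\qquad 1+\frac1{2n}\le p_n\le1+\frac3{2n-3}\quad(n\ge4).
\]
\end{theorem}

The formulas for $p_n$ follow from the first two assertions. If a system lingers with exponent $\gamma$ and satisfies \eqref{eq:degree}, then $r\le Cr^{\gamma/p}$ for all small $r$, so $p\ge\gamma$. The upper bounds come from $\dot x=-|x|^2x$ and Theorem~\ref{thm:cubic}.

To prove lingering, we pass to the reduced system, of dimension $\nu\le n$. We again call it $f$. It is $C^k$, where $k$ may be taken as large as we wish. Finite gain implies that $e^{At}$ is bounded for $t\ge0$, where $A=Df(0)$. The spectrum of $A$ is imaginary, so after a linear change of coordinates $A$ is skew-symmetric. Let $M$ be a gain in these coordinates and $K=\ker A$. This setting is in force in Subsections~\ref{sub:any} and~\ref{sub:low}.

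\subsection{Arbitrary dimension}\label{sub:any}

\begin{lemma}[Invertible linear part]\label{lem:inv}
If $K=\{0\}$, the system lingers with exponent $2$.
\end{lemma}

\begin{proof}
Write $\operatorname{div}f(x)=l(x)+O(|x|^2)$ with $l$ linear. Along solutions, $\frac d{dt}l(A^{-1}x)=l(x)+O(|x|^2)$. By Liouville's formula, the flow $\varphi_t$ satisfies $\ln\det D\varphi_t(x_0)=O(r+r^2t)$ for $|x_0|\le r$. For $T=cr^{-2}$, with $c$ and $r$ small, the determinant exceeds $\frac12$. So $\varphi_T$ cannot map the ball of radius $r$ into the ball of radius $r/2$. Some solution thus has $|x_0|\le r$ and $|x(T)|>r/2$. By finite gain, $r/(2M)\le|x|\le Mr$ on $[0,T]$.
\end{proof}

From now on let $K\ne\{0\}$. The following fact is due to Kaplan and Yorke \cite{KY}; we include its short proof.

\begin{lemma}[Bounded quadratic fields]\label{lem:KY}
Let $Q$ be a homogeneous quadratic field whose forward solutions are bounded. Then $Q(v)=av$ with $v\ne0$ implies $a=0$, and $Q$ vanishes at some unit vector.
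\end{lemma}

\begin{proof}
If $a\ne0$, we may assume $a>0$ by changing the sign of $v$. Then $v/(1-a\tau)$ is an unbounded solution. This proves the first claim, and the second in dimension one. In higher dimensions, suppose $Q$ has no zero on the unit sphere. Then $Q/|Q|$ is a self-map of the sphere without fixed points, so it has degree $\pm1$. But it is an even map, and even maps have even degree.
\end{proof}

Let $f_2$ be the quadratic part of $f$ and $\Pi$ the orthogonal projection onto $K$. For $w\in K$ put
\[
Q(w)=\Pi f_2(w),\qquad h(w)=w-(A|_{K^\perp})^{-1}\bigl(f_2(w)-Q(w)\bigr).
\]
Then
\begin{equation}\label{eq:h}
f(h(w))=Q(w)+O(|w|^3).
\end{equation}

\begin{lemma}[Two-sided bound]\label{lem:two}
Every solution of $w'=Q(w)$ satisfies $|w(0)|/M\le|w(\tau)|\le M|w(0)|$ for $\tau\ge0$.
\end{lemma}

\begin{proof}
Fix $\tau>0$ in the interval of existence. By \eqref{eq:h}, the curve $\tilde x(t)=h(rw(rt))$ solves \eqref{eq:sys} up to an error $O(r^3)$ on $[0,\tau/r]$. Let $x$ be the solution with $x_0=\tilde x(0)$. Both curves are $O(r)$ and $A$ is skew-symmetric, so
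\[
\frac d{dt}|x-\tilde x|\le Cr|x-\tilde x|+Cr^3.
\]
Hence $|x-\tilde x|=O(r^2)$ on $[0,\tau/r]$. Dividing $|x(\tau/r)|\le M|x_0|$ by $r$ and letting $r\to0$ gives the upper bound, and with it global existence. The lower bound is the upper bound for the solution $s\mapsto-w(\tau-s)$.
\end{proof}

\begin{proposition}[Singular linear part]\label{prop:sing}
If $K\neq\{0\}$, the system lingers with exponent $1+\frac1{2\nu}$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:KY} and~\ref{lem:two}, $Q(v)=0$ for some unit vector $v\in K$. Put $x_r=h(rv)$ and $A_r=Df(x_r)$. Then $f(x_r)=O(r^3)$ by \eqref{eq:h}, and $A_r+A_r^{\mathsf T}=O(r)$. Bring $A_r$ to upper triangular form by a unitary transformation. Its Hermitian part is $O(r)$, so all entries above the diagonal are $O(r)$.

Let $T\ge1/r$, and let $\|\cdot\|$ be the supremum norm on $[0,T]$. A scalar equation $\dot\xi=a\xi+e(t)$ has a solution with $\|\xi\|\le T\|e\|$: impose $\xi(0)=0$ if $\operatorname{Re}a\le0$, and $\xi(T)=0$ otherwise. Solve the triangular system in this way from the last row upward, return to the original coordinates, and take real parts. We obtain a linear operator $\mathcal R$ on $C([0,T];\R^\nu)$ such that $\xi=\mathcal Re$ solves $\dot\xi=A_r\xi+e$, and
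\[
\|\mathcal R\|\le CT(rT)^{\nu-1}.
\]

Take $T=c\,r^{-1-1/(2\nu)}$, so that $\|\mathcal R\|\le Cc^\nu r^{-3/2}$ for small $r$. On the ball $\|\xi\|\le r^{3/2}$, the map $N(\xi)=f(x_r+\xi)-A_r\xi$ is bounded by $Cr^3$ and has Lipschitz constant at most $Cr^{3/2}$. For a small $c$ independent of $r$, the map $\mathcal RN$ is therefore a contraction of this ball into itself. Its fixed point gives a solution $x_r+\xi$ of \eqref{eq:sys} whose norm is $r+O(r^{3/2})$ on $[0,T]$.
\end{proof}

Lemma~\ref{lem:inv} and Proposition~\ref{prop:sing} prove Theorem~\ref{thm:gap}, except for the assertion about $n\le3$.

\subsection{Dimensions up to three}\label{sub:low}

\begin{proposition}[Low dimensions]
If $\nu\le3$ and $K\ne\{0\}$, the system lingers with exponent $2$.
\end{proposition}

\begin{proof}
Call a $C^1$ function $F$ \emph{almost monotone} if $F(0)=0$, $dF(0)\ne0$, and $\dot F\ge-C|x|^3$ near the origin. Such a function implies the conclusion. Indeed, choose $|x_0|=r$ with $F(x_0)\ge c_1r$. By finite gain, $F(x(t))\ge c_1r/2$ for $t\le cr^{-2}$, and hence $|x(t)|\asymp r$ there.

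We also use a planar fact. If a homogeneous quadratic map $q:\R^2\to\R^2$ vanishes at a nonzero vector, then $F\circ q\ge0$ for some nonzero linear form $F$. To see this, take that vector to be $(1,0)$. Both components of $q$ then lie in the span of $x_1x_2$ and $x_2^2$, and the first monomial can be eliminated.

Suppose $\dim K=1$. Then $Q=0$, and $\nu$ is odd because $A$ has even rank. If $\nu=1$, take $F=x$. If $\nu=3$, use coordinates $(w,z)\in\R\times\mathbb C$ with $A(w,z)=(0,i\omega z)$. The quadratic part of $\dot w$ has the form $b_0|z|^2+\operatorname{Re}(b_1wz+b_2z^2)$. One of the two functions
\[
F=\pm\Bigl(w-\operatorname{Re}\Bigl(\frac{b_1wz}{i\omega}+\frac{b_2z^2}{2i\omega}\Bigr)\Bigr)
\]
is then almost monotone.

In the remaining cases $A=0$ and $f=Q+O(|x|^3)$. For $\nu=2$, Lemma~\ref{lem:KY} and the planar fact give an almost monotone linear form. So let $\nu=3$.

By Lemma~\ref{lem:KY}, the tangential part of $Q$ on the unit sphere has the same zeros as $Q$. The antipodal map reverses this tangential field, and reversal preserves indices on a surface. If the zeros are finite in number, antipodal zeros therefore have equal indices, and all indices add up to $2$. Hence $Q$ has a zero $v$ on the sphere that is \emph{nonisolated or of odd index}.

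Take linear coordinates $(u,z)\in\R\times\R^2$ with $v=(1,0)$, and write
\[
Q(u,z)=\bigl(u\,a(z)+q_0(z),\ uBz+q(z)\bigr).
\]
Here $a$ and $B$ are linear, and $q_0$ and $q=(q_1,q_2)$ are quadratic. With $\zeta=z/u$ and $d\tau=u\,dt$, the full system on $u>0$ becomes
\begin{equation}\label{eq:blow}
u'=u\bigl(G(\zeta)+O(u)\bigr),\qquad \zeta'=P(\zeta)+O(u),
\end{equation}
where $G=a+q_0$ and $P(\zeta)=B\zeta+q(\zeta)-G(\zeta)\zeta$. This system extends to a $C^{k-2}$ system near $(u,\zeta)=(0,0)$. The field $P$ represents the tangential part of $Q$ up to a positive factor. It suffices to find, for each small $r$, a solution of \eqref{eq:blow} with $\zeta$ bounded and $u\asymp r$ for $0\le\tau\le c/r$. There are four cases.

\emph{Case 1: $B$ is invertible.} The eigenvalues of the linearization of \eqref{eq:blow} on the imaginary axis are simple, and its kernel is transverse to $\{u=0\}$. On a center manifold, the state $X$ therefore satisfies $|X|'\le C|X|^2$ in a suitable norm, and we can start on that manifold with $u=r$ and $\zeta=O(r)$. The solution remains $O(r)$ for $\tau\le c/r$. During this time $(\ln u)'=O(r)$, so $u\asymp r$.

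\emph{Case 2: exactly one of the two eigenvalues of $B$ is zero.} A center manifold of \eqref{eq:blow} has coordinates $(u,\xi)$, in which
\[
\xi'=P_c(\xi)+O(u),\qquad(\ln u)'=G_c(\xi)+O(u).
\]
Here $P_c$ and $G_c$ are the restrictions of $P$ and $G$ to a center manifold of $P$.

If $v$ is nonisolated, the zeros of the analytic field $P$ near $0$ fill the curve on which its hyperbolic component vanishes. Thus $P_c=0$, and $G_c=0$ by Lemma~\ref{lem:KY}. The solution starting at $(r,0)$ has the required property.

If $v$ is isolated, $P_c$ vanishes to a finite order $j$, and the index is zero when $j$ is even \cite[Theorem~2.19]{DLA}. So $j$ is odd. It depends only on $Q$, and we take $k\ge j+4$. On either side of $0$, the integral $\int G_c/P_c\,d\xi$ is the change of $\ln u$ along an orbit of $Q$, which is bounded by Lemma~\ref{lem:two}. Hence $G_c$ vanishes to order at least $j$, and $G_c/P_c$ has a $C^1$ primitive $\Phi$ on some interval $[-\epsilon,\epsilon]$. Then
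\[
(\ln u-\Phi(\xi))'=O(u).
\]
A solution with $u(0)=r$ thus has $u\asymp r$ as long as $|\xi|\le\epsilon$ and $\tau\le c/r$. Since $j$ is odd, for small $r$ the ends $\xi=\pm\epsilon$ are both strictly entering or both strictly exiting. In the first situation no solution leaves. In the second, the initial values $\xi(0)$ that leave through the two ends before time $c/r$ form disjoint nonempty open subsets of $[-\epsilon,\epsilon]$. They cannot cover the interval, so some solution stays.

\emph{Case 3: $B=0$.} The planar system $z'=q(z)$ is a factor of $Q$, so its forward solutions are bounded. Lemma~\ref{lem:KY} and the planar fact give an almost monotone linear form in $z$.

\emph{Case 4: $B$ is nonzero and nilpotent.} Choose coordinates with $Bz=(z_2,0)$. On the curve $P_1=0$ we have $\zeta_2=O(\zeta_1^2)$ and $P_2=q_2(1,0)\zeta_1^2+O(\zeta_1^3)$. If $q_2(1,0)\ne0$, then $v$ is isolated and has index zero, contrary to its choice. Therefore $q_2=z_2(b_1z_1+b_2z_2)$. If $b_1=0$, one of $\pm z_2$ is almost monotone.

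If $b_1\ne0$, consider the plane $z_2=0$. It is invariant under $Q$, and on it
\[
z_1'=q_1(1,0)z_1^2,\qquad u'=a(1,0)z_1u+q_0(1,0)z_1^2.
\]
Boundedness of all forward solutions forces the three coefficients to vanish. So the plane consists of zeros of $Q$. At the nonisolated zero $(0,1,0)$, the matrix $DQ$ has rank one and trace $b_1\neq0$. Case~2 applies at that zero.
\end{proof}

This completes the proof of Theorem~\ref{thm:gap}.

\subsection{Systems without finite gain}

Finite gain excludes Jordan blocks on the imaginary axis. A simple volume argument gives a slightly weaker limit that allows them.

\begin{proposition}[A limit for every critical system]\label{prop:volume}
Let $f$ be $C^2$, critical, and asymptotically stable. For small $r_0>0$ put $\rho(t)=\sup_{|x_0|\le r_0}|x(t)|$. Then $\limsup_{t\to\infty}t\rho(t)>0$.
\end{proposition}

\begin{proof}
The reduced field on $E^c\cong\R^\nu$ has a traceless linear part, so its divergence at $w$ is $O(|w|)$. Let $\varphi_t$ be its flow and $\mathcal B$ a small ball about the origin. Liouville's formula gives
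\[
C\rho(t)^\nu\ge\operatorname{vol}\varphi_t(\mathcal B)\ge\operatorname{vol}(\mathcal B)\exp\Bigl(-C\int_0^t\rho\Bigr).
\]
If $\rho(t)=o(1/t)$, the left side is $o(t^{-\nu})$ and the right side is $t^{-o(1)}$, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:cubic}, this shows that the supremum of the uniform decay exponents over all smooth critical systems, in all dimensions, is exactly $1$.

\section{The criterion for smooth systems}\label{sec:crit}

\subsection{Necessary and sufficient conditions}

We keep the continuous-time joint lower bound of \cite{GTQ}, required only near the origin.

\begin{condition}[Joint lower bound near the origin]\label{cond:J}
There is $d_0\ge0$ such that $g(d_0,s)\ge0$ for all sufficiently negative $s$. Equivalently, $\alpha_2(r)\le\alpha_1(e^{d_0}r)$ for small $r$.
\end{condition}

\begin{definition}[Flatness index]
The \emph{flatness index} of a comparison pair is
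\[
\kappa=\sup_{d>0}\ \liminf_{s\to-\infty}\frac{\ln\bigl(1+|g(-d,s)|\bigr)}{|s|}\in[0,\infty].
\]
\end{definition}

For $d>0$, the quantity $|g(-d,s)|=\chi_2(s)-\chi_1(s-d)$ measures how far $\ln V$ must fall before the bounds guarantee a contraction from radius $e^s$ to radius $e^{s-d}$.

\begin{theorem}[Smooth-system criterion]\label{thm:criterion}
For a comparison pair satisfying Condition~\ref{cond:J}, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] the pair is valid for smooth systems of every dimension;
\item[\rm(b)] the pair is valid for cubic polynomial systems of every dimension;
\item[\rm(c)] $\kappa\le1$.
\end{enumerate}
For smooth systems of a fixed dimension $n\ge4$, the pair is valid if $\kappa<1+\frac1{2n}$ and invalid if $\kappa>1+\frac3{2n-3}$. For $n\le3$, it is valid if $\kappa<2$ and invalid if $\kappa>2$. In each invalid case, the counterexample is cubic and has a certificate that is continuous, and smooth off the origin.
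\end{theorem}

Necessity requires a converse Lyapunov function. We use the construction of Jagt and Peet \cite[Theorem~8]{JP}, followed by a standard smoothing step.

\begin{lemma}[Converse function]\label{lem:conv}
Let a smooth system satisfy \eqref{eq:degree} for all $x_0\in\R^n$, and let $0<\vartheta<M^{-p}$. Then there are $a>0$ and a smooth function $U$ on $\R^n\setminus\{0\}$ with
\[
\vartheta|x|^{-p}\le U(x)\le|x|^{-p},\qquad \dot U\ge a.
\]
\end{lemma}

\begin{proof}
Let $C$ be the constant in \eqref{eq:degree}. For small $b>0$ set $U_0(x_0)=\inf_{t\ge0}\bigl(|x(t)|^{-p}-2bt\bigr)$. By \eqref{eq:degree}, the expression in parentheses is at least
\[
(1-2bC^p)\max\{M^{-p}|x_0|^{-p},\ C^{-p}t\}.
\]
Locally in $x_0\ne0$, the infimum can thus be restricted to a bounded time interval, and $U_0$ is locally Lipschitz. Moreover,
\[
(1-2bC^p)M^{-p}|x|^{-p}\le U_0(x)\le|x|^{-p},\qquad U_0(x(t))\ge U_0(x_0)+2bt.
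\]
By \cite[Theorem~B.1]{LSW}, a locally Lipschitz function on an open set has a smooth approximation within any positive continuous tolerance, which preserves a continuous one-sided bound on the derivative along $f$ up to any such tolerance. This gives a smooth $U_1$ with $|U_1-U_0|\le b|x|^{-p}$ and $\dot U_1\ge b$. Take $U=U_1/(1+b)$ with $b$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The equivalences follow from the statements in fixed dimension, because both thresholds exceed $1$ and tend to $1$ as $n\to\infty$.

\emph{Sufficiency.} Suppose that a smooth critical system on $\R^n$ has a certificate. For small $x_0\ne0$ and $t>0$, inequality \eqref{eq:KL} and Condition~\ref{cond:J} give
\[
\alpha_1(|x(t)|/\Delta)<\alpha_1(e^{d_0}\Delta|x_0|).
\]
Since $\alpha_1$ is nondecreasing, the system has finite gain $e^{d_0}\Delta^2$. By Theorem~\ref{thm:gap} it lingers with exponent $\gamma=1+\frac1{2n}$, and with $\gamma=2$ if $n\le3$. Apply \eqref{eq:KL} to a lingering solution at time $cr^{-\gamma}$. This yields
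\[
\beta cr^{-\gamma}\le\ln\alpha_2(\Delta r/c)-\ln\alpha_1(cr/\Delta)=|g(-d,s)|,
\]
where $s=\ln(\Delta r/c)$ and $d=2\ln(\Delta/c)$. This holds for every small $r$, so $\kappa\ge\gamma$.

\emph{Necessity.} For $n\ge4$, take system \eqref{eq:cubic} and $p=1+\frac3{2n-3}$. For $n\le3$, take $\dot x=-|x|^2x$ and $p=2$. Assuming $\kappa>p$, we construct a certificate for this critical system.

There is $d>0$ with $|g(-d,s)|\ge e^{-ps}$ for all sufficiently negative $s$. With $D=\max\{d,d_0\}$, Condition~\ref{cond:J} gives
\[
\chi_1(s+D)-\chi_1(s-D)\ge e^{-ps}
\]
for all sufficiently negative $s$. Average $\chi_1$ over $[s-D,s+D]$, and convolve the result with a nonnegative mollifier supported in $[-1,1]$. We obtain a smooth function $\psi$ that satisfies, near $-\infty$,
\[
\chi_1(s-D-1)\le\psi(s)\le\chi_1(s+D+1),\qquad \psi'(s)\ge ce^{-ps}.
\]
Let $U$ be given by Lemma~\ref{lem:conv}, and put $W=U^{-1/p}$. Then $W\asymp|x|$ and $\frac d{dt}\ln W\le-(a/p)W^p$. Define $V=\exp\psi(\ln W)$ and $V(0)=0$. Near the origin, $V$ satisfies the bounds of Definition~\ref{def:cert}, and
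\[
\dot V\le-\psi'(\ln W)\,\frac ap\,W^p\,V\le-\frac{ca}p\,V.\qedhere
\]
\end{proof}

The threshold exponent $1$ persists when Condition~\ref{cond:J} is dropped, and also when the two bounds are prescribed close together.

\begin{corollary}[The threshold for the lower bound]\label{cor:flat}
{\rm(i)} Every comparison pair with $r\ln\alpha_1(r)\to0$ as $r\to0$ is valid for all $C^2$ systems.

{\rm(ii)} For every $p>1$ and $\vartheta\in(0,1)$, there are a cubic system with zero linear part, a function $V$ that is smooth off the origin, and $\beta>0$ such that, for small $x\neq0$,
\[
\exp(-|x|^{-p})\le V(x)\le\exp(-\vartheta|x|^{-p}),\qquad \dot V\le-\beta V.
\]
\end{corollary}

\begin{proof}
(i) By \eqref{eq:KL}, solutions from a small ball tend to $0$ uniformly, and
\[
\beta t\le C-\ln\alpha_1(|x(t)|/\Delta)=o(1/|x(t)|).
\]
Hence $\rho(t)=o(1/t)$, and Proposition~\ref{prop:volume} shows that the system is not critical.

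(ii) Choose $n\geq4$ with $\bar p=1+\frac3{2n-3}\le p$. Apply Theorem~\ref{thm:cubic} with $M^{-p}>\vartheta$. Lemma~\ref{lem:conv} gives $U$ with $\vartheta^{\bar p/p}|x|^{-\bar p}\le U\le|x|^{-\bar p}$ and $\dot U\ge a$. Then $V=\exp(-U^{p/\bar p})$ has the stated bounds, and $\dot V\le-aV$ wherever $U\ge1$.
\end{proof}

\subsection{Relation to the system-free criterion}

For nondecreasing pairs, the continuous-time criterion of \cite{GTQ} is equivalent to the two Panteley--Lor\'ia inequalities \cite[Section~4.1]{GTQ}. Near the origin, the first of these is Condition~\ref{cond:J}. The second says that $|g(-d,s)|$ is bounded in $s$ for some $d>0$. Theorem~\ref{thm:criterion} identifies what remains of the second inequality for smooth systems: for each $d>0$, it is necessary and sufficient that
\[
|g(-d,s)|\le e^{(1+o(1))|s|}
\]
along some sequence $s\to-\infty$.

\begin{remark}[Global conclusions]
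Suppose that $\kappa\le1$, that the certificate and the inequality in Condition~\ref{cond:J} hold globally, and that $g(-d,\cdot)$ is bounded on $[0,\infty)$ for every $d>0$. Then a smooth system is globally exponentially stable. Indeed, \eqref{eq:KL} gives a global finite gain. It also gives a time after which $|x(t)|\le|x_0|/2$, uniformly for $x_0$ outside any fixed ball about the origin. Theorem~\ref{thm:criterion} supplies such a time inside a small ball.
\end{remark}

\subsection{A worked example: flat bounds}

Let $\alpha_1(r)=\exp(-2r^{-p})$ and $\alpha_2(r)=\exp(-r^{-p})$ with $p>0$. Then
\[
g(d,s)=(1-2e^{-pd})\,e^{-ps}.
\]
Condition~\ref{cond:J} holds with $d_0=(\ln2)/p$, and $\kappa=p$. Both bounded closeness and large-scale Lipschitzness fail, so the criterion of \cite{GTQ} rejects the pair for every $p$.

For smooth systems the verdict depends on $p$. If $p\le1$, the pair certifies exponential stability in every dimension. If $p>2$, it fails already on the line. For each $1<p<2$, it is valid in dimensions up to three and invalid in all large dimensions. When $p=7/4$, for instance, the first failure occurs in dimension four. There \eqref{eq:cubic} reads
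\[
\begin{aligned}
\dot u&=y^2-\ell u, &\qquad \dot z_1&=-yz_1+\delta uz_2-\ell z_1,\\
\dot y&=z_1^2+z_2^2-uy-\ell y, &\qquad \dot z_2&=-yz_2+\delta u^3-\ell z_2,
\end{aligned}
\]
with $\ell=\delta(z_2+u^2)+|x|^2$. For small $\delta>0$, all of its solutions satisfy $|x(t)|\le Ct^{-5/8}$.

\section{Conclusions}\label{sec:conc}

Smoothness creates a gap between algebraic and exponential stability, and the position of the gap depends on the dimension. For critical systems with finite gain, cubic damping has the optimal decay exponent up to dimension three. From dimension four on, cubic polynomial systems do better, and the optimal exponent is $1-\Theta(1/n)$. For nondecreasing pairs with the joint lower bound, read up to a dilation, this determines when local migration holds for smooth systems of all dimensions: the flatness index must be at most one.

Two questions are not settled here. We have determined the order of $p_n-1$, but not its exact value for any $n\ge4$. We also do not know whether a smooth critical system without finite gain can attract a neighborhood at the endpoint rate $O(1/t)$.

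\end{document}
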